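# The price of the linear-size lower bound on rectangles in convex-concave two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-stage stochastic linear program with complete fixed recourse whose costs depend affinely on $L\geqslant 2$ random parameters in a rectangle. Edirisinghe and Ziemba replace the tight first and cross moment lower bound, which has $2^L$ recourse blocks, by a weaker bound with $L+1$ blocks, and improve the latter by partitioning. We determine how many rectangular cells are needed to make up for this replacement.

If the recourse function is finite on the whole domain, $L^L$ cells always suffice to reach the unpartitioned tight bound. This number is exact: for a problem with $2^L$ rows and a constant recourse function, the weaker bound is $-\infty$ on every rectangular partition with fewer cells. For nonnegative costs we obtain the exact worst-case shortfall with $g^L$ cells, $g=1,\ldots,L$. For problems of size at most $n$, where $n\geqslant 4L+2$, the $L$-th root of the worst-case number of cells is $\min\{L,\sqrt{L\ln(2n/L)}\}$ up to absolute constants. If the affine dual rules behind the bound are replaced by polynomials of degree $k$, $2\leqslant k\leqslant L$, this root is of order $\sqrt{L/k}$ for problems of unrestricted size.

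*Keywords:* Stochastic programs with recourse; First and cross moment bounds; Rectangular partitions; Dual decision rules; Worst-case analysis

## 1. Introduction

A bounds-based method for stochastic programming divides the domain of the random data into cells, bounds the expected cost on each cell, and refines the cells until the bounds agree. Its cost depends on the work per cell and on the number of cells. A bound that is cheap on one cell is therefore useful only if it does not need too many of them.

We study this trade-off for the two-stage program with fixed recourse

$$
Z^*:=\inf_{x\in X}\ c'x+E[\phi(x,\xi,\eta)], \tag{1}
$$

where $X$ is a polyhedron and

$$
\phi(x,\xi,\eta):=\min_{y}\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\geqslant 0\}. \tag{2}
$$

Here $W\in\mathbb R^{m_2\times n_2}$, the maps $h$ and $T$ are affine, and $q(\eta)=q_0+\sum_l\eta_lq_l$. The random vector $(\xi,\eta)$ lies in a bounded rectangle $\Omega=\Xi\times\Theta$, which we scale so that $\Xi=[-1,1]^K$ and $\Theta=[-1,1]^L$. We allow $K=0$ and take $L\geqslant2$. Two assumptions are made throughout: recourse is complete, and

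$$
D(\eta):=\{\pi: W'\pi\leqslant q(\eta)\}\neq\emptyset\qquad\forall\eta\in\Theta .
$$

Then $\phi$ is finite on $\Omega$, convex in $\xi$ and concave in $\eta$. By the *size* of the problem we mean $n_2+2K+1$.

Edirisinghe and Ziemba [10] found the best lower bound $\phi_T(x)$ on $E\phi$ that uses only the domain, the means and the cross moments of $\xi$ and $\eta$. It has one recourse block for each of the $2^L$ vertices of $\Theta$, and its minimization over $x$ is in general a non-convex problem. They also gave a linear programming relaxation, which is exact when $\Theta$ is a simplex. Simplicial domains are treated by Frauendorfer [13].

In [11], Edirisinghe and Ziemba showed that on a rectangle the relaxation needs only $L+1$ blocks. We call it the *linear-size bound*. They established its monotonicity and convergence under partitioning and based their implementation on it, but did not estimate how much the relaxation loses.

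We measure the loss by the number of rectangular cells on which the linear-size bound must be applied to reach the value that $\phi_T$ gives with no partitioning. The results are as follows.

(i) The worst-case number is exactly $L^L$. A uniform grid with $L^L$ cells works for every problem, distribution and $x$. With fewer cells, however they are chosen, the bound can be $-\infty$ although $\phi$ is constant.

(ii) For problems with $q\geqslant0$ on $\Theta$ and $\phi\leqslant1$ on $\Omega$, the worst-case shortfall of the best partition with $g^L$ cells is exactly $(L-g)/(g(L-1))$, for $g=1,\ldots,L$.

(iii) For problems of size at most $n$, where $n\geqslant4L+2$, the worst-case number lies between $(\tau/12)^L$ and $(6200\,\tau)^L$, where

$$
\tau=\tau(L,n):=\min\left\{L,\sqrt{L\ln(2n/L)}\right\}. \tag{3}
$$

In particular, problems of size linear in $L$ can require $(L/2)^{L/2}$ cells.

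(iv) For the extension of the bound to moments of degree $k$ in $\eta$, $2\leqslant k\leqslant L$, the worst-case number over problems of all sizes lies between $(\frac12\sqrt{L/k})^L$ and $(700\sqrt{L/k})^L$.

The linear-size bound is a dual affine decision rule in the sense of Kuhn et al. [16], so the closest earlier work concerns such rules. In robust optimization they were introduced by Ben-Tal et al. [3]. Their worst-case cost has been estimated under sign conditions on the data by Bertsimas and Goyal [5], Bertsimas and Bidkhori [4], and El Housni and Goyal [12]. Without sign conditions, Leclère [17] characterizes when affine rules are exact for all right-hand sides, and shows that on a square no affine rule need be feasible. Dai and Ho [9] prove that locally feasible affine rules always exist on simple polyhedra, which include rectangles. These two results are qualitative, whereas we need to know how large a rectangle carrying an affine rule can be.

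One case of this question has been answered in another language. For concentric rectangles and systems of unrestricted size, the condition is that the relative side lengths sum to at most one. This is the compatibility region of measurements on a hypercube; see Busch et al. [7] and Bluhm et al. [6]. Lemma 3.1 and Theorem 4.1 extend the two halves of that fact to off-center cells and inexact rules. The dependence on problem size in (iii) needs a different argument, whose main step is an eigenvalue estimate.

Section 2 states the two bounds and their duals. Section 3 constructs the examples. Section 4 proves (i) and (ii), and shows that the factor $L^L$ can be incurred in every cell of an arbitrarily fine grid. Sections 5 and 6 prove (iii) and (iv), and Section 7 contains closing remarks.

## 2. The two lower bounds and their duals

Fix $x$ and write $d(\xi):=h(\xi)-T(\xi)x$, so that $\phi(x,\xi,\eta)=\max\{\pi'd(\xi):\pi\in D(\eta)\}$. A function $\beta(\xi,\eta)$ is *biaffine* if it is affine in $\xi$ and in $\eta$ separately. Specifying the first and cross moments amounts to specifying $E\beta$ for every biaffine $\beta$.

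Let $u^i$ and $v^j$ be the vertices of $\Xi$ and $\Theta$. Let $\mathscr C$ be the set of probability vectors $(\rho_{ij})$ on the pairs $(u^i,v^j)$ that have the given first and cross moments. The tight bound is

$$
\phi_T(x):=\min\Big\{\sum_jq(v^j)'y^j:\ Wy^j=\sum_i\rho_{ij}d(u^i),\ y^j\geqslant0\ \ \forall j,\ \ \rho\in\mathscr C\Big\}. \tag{4}
$$

This is the inner problem of [11, Eq. (7)], rewritten using the positive homogeneity of (2) in its right-hand side.

A *rectangular partition* $\mathscr S$ is a finite family of disjoint sets $\Omega_r=\Xi_r\times\Theta_r\subseteq\Omega$, each a product of intervals, whose probabilities $p_r$ are positive and sum to one. The cells need not cover $\Omega$ and need not arise by successive splitting. The definition thus includes every partition produced in [11], with or without the cell-redefining strategy, which shrinks a cell to the smallest rectangle containing its scenarios. A *grid* is a partition obtained by dividing each axis of $\Theta$ into intervals, leaving $\Xi$ undivided, and discarding cells of probability zero.

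Let $\operatorname{cl}\Theta_r=\prod_l[b_{l0},b_{l1}]$, and let $E_r$ denote expectation conditional on $\Omega_r$. The linear-size bound of [11, Theorem 4.1] on this cell is

$$
\begin{aligned}
\phi_L^r(x):=\inf_{z}\quad&q_0'z^0+\sum_{l=1}^Lq_l'z^l\\
\text{s.t.}\quad&Wz^0=E_r[d(\xi)],\quad z^0\geqslant0,\\
&Wz^l=E_r[\eta_ld(\xi)],\quad b_{l0}z^0\leqslant z^l\leqslant b_{l1}z^0\quad\forall l .
\end{aligned} \tag{5}
$$

The bound for the partition is $\phi_L^{\mathscr S}(x):=\sum_rp_r\phi_L^r(x)$.

**Lemma 2.1.** *With $\sup\emptyset=-\infty$,*

$$
\phi_L^r(x)=\sup\{E_r[\pi(\eta)'d(\xi)]:\ \pi\text{ affine},\ \pi(\eta)\in D(\eta)\ \ \forall\eta\in\operatorname{cl}\Theta_r\}. \tag{6}
$$

*The supremum is attained when it is finite.*

**Proof.** By complete recourse there is a bounded measurable $y(\xi)\geqslant0$ with $Wy(\xi)=d(\xi)$. Then $z^0=E_r[y]$, $z^l=E_r[\eta_ly]$ is feasible in (5), so linear programming duality applies.

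Attach multipliers $\pi^0,\ldots,\pi^L$ to the equations and put $\pi(\eta)=\pi^0+\sum_l\eta_l\pi^l$. The remaining constraints say that each vector $(z_i^0,\ldots,z_i^L)$ lies in the cone generated by $\{1\}\times\operatorname{cl}\Theta_r$. The Lagrangian is therefore bounded below if and only if $q(\eta)-W'\pi(\eta)\geqslant0$ on $\operatorname{cl}\Theta_r$. Its infimum is then $E_r[\pi(\eta)'d(\xi)]$. □

By a *system* we mean finitely many inequalities

$$
G\pi\leqslant f_0+\sum_{l=1}^L\eta_lf_l \tag{7}
$$

that have a solution $\pi$ for each $\eta\in\Theta$. A *solution of degree $k$* on a set $\Delta\subseteq\Theta$ is a polynomial map $\pi(\eta)$ of total degree at most $k$ that satisfies (7) on $\Delta$. We shall often use the fact that the pairs $(\eta,\pi)$ satisfying (7) form a convex set.

**Lemma 2.2.** *There is a biaffine $\beta$ with $E\beta=\phi_T(x)$ such that*

$$
D_\beta(\eta):=\{\pi\in D(\eta):\ \pi'd(\xi)\geqslant\beta(\xi,\eta)\ \ \forall\xi\in\Xi\}
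$$

*is nonempty for every $\eta\in\Theta$. In particular, $\beta\leqslant\phi(x,\cdot,\cdot)$ on $\Omega$. With auxiliary variables, $D_\beta$ is described by a system with $n_2+2K+1$ rows.*

**Proof.** The expected multilinear interpolation weights of the vertices of $\Omega$ belong to $\mathscr C$, so (4) is feasible. It is bounded because each $D(v^j)$ is nonempty. Its dual maximizes $E\beta$ over biaffine $\beta$ and $\pi^j\in D(v^j)$, subject to $\beta(u^i,v^j)\leqslant(\pi^j)'d(u^i)$ for all $i,j$.

For an optimal dual solution we have $\pi^j\in D_\beta(v^j)$. The conditions defining $D_\beta$ are linear inequalities in $(\eta,\pi)$, so convex combinations of the $\pi^j$ give points of $D_\beta(\eta)$ for all $\eta\in\Theta$.

Finally, write $\pi'd(\xi)-\beta(\xi,\eta)=\gamma_0+\sum_{i=1}^K\gamma_i\xi_i$, where the $\gamma_i$ are affine in $(\eta,\pi)$. This is nonnegative on $\Xi$ if and only if some $w\in\mathbb R^K$ satisfies $\pm\gamma_i\leqslant w_i$ for all $i\geqslant1$ and $\sum_iw_i\leqslant\gamma_0$. □

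**Corollary 2.3.** *If the system of Lemma 2.2 has an affine solution on each $\operatorname{cl}\Theta_r$, then $\phi_L^{\mathscr S}(x)\geqslant\phi_T(x)$.*

**Proof.** By (6), $\phi_L^r(x)\geqslant E_r\beta$. Multiply by $p_r$ and sum. □

## 3. Problems with constant recourse cost

Let $V\subset\mathbb R^L$ be a finite set and $\kappa\geqslant1$ a number such that

$$
[-1,1]^L\subseteq\operatorname{co}V\subseteq[-\kappa,\kappa]^L. \tag{8}
$$

Problem $P(V)$ has $K=0$, a trivial first stage, and the recourse problem

$$
\begin{aligned}
\min_{y^+,y^-,w\geqslant0}\quad&\sum_l\big[(1+\eta_l)y_l^++(1-\eta_l)y_l^-\big]\\
\text{s.t.}\quad&\sum_l\big[(1+v_l)y_l^++(1-v_l)y_l^-\big]-w_v=1,\qquad v\in V .
\end{aligned} \tag{9}
$$

Its costs are nonnegative on $\Theta$. Recourse is complete, since raising $y_1^+$ and $y_1^-$ together raises all rows equally and $w$ lowers them separately. With $\delta:=1-\sum_v\pi_v$, the dual of (9) is

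$$
\max\Big\{1-\delta:\ \pi\geqslant0,\ \ \Big|\eta_l-\sum_v\pi_vv_l\Big|\leqslant\delta\ \ \forall l\Big\}. \tag{10}
$$

Problem $P^\infty(V)$ has one more column, with cost $-1$ and entry $-1$ in every row. This adds the dual constraint $\delta\leqslant0$. The problem has $|V|$ rows and size $2L+|V|+2$.

By (8), $\delta=0$ is attainable for every $\eta\in\Theta$. Hence both problems satisfy our assumptions and have $\phi\equiv1$. Indeed, the single decision $y_1^+=y_1^-=\frac12$ is optimal for all $\eta$. The tight lower bound and the upper bound of [11] both equal $1$ without any partitioning.

We write a closed rectangle as $\Delta=\prod_l[a_l-s_l,a_l+s_l]$ and call $a$ its center and the $s_l$ its half-sides.

**Lemma 3.1.** *If an affine map $\pi(\eta)$ is feasible in (10) for all $\eta\in\Delta$, then*

$$
\sum_ls_l\leqslant\kappa+(L-\kappa)\,\delta(a). \tag{11}
$$

**Proof.** Substitute $\eta_l=a_l+s_lt_l$ with $t\in[-1,1]^L$, and write $\pi_v=\pi_{v0}+\sum_l\pi_{vl}t_l$. Nonnegativity gives $\sum_l|\pi_{vl}|\leqslant\pi_{v0}$.

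Apply the $l$-th constraint of (10) at the two points where $t_l=\pm1$ and the other coordinates of $t$ vanish. The values of $\delta$ at these points average to $\delta(a)$, so

$$
s_l-\sum_v\pi_{vl}v_l\leqslant\delta(a).
$$

Summing over $l$ and using $|v_l|\leqslant\kappa$ gives $\sum_ls_l-L\delta(a)\leqslant\kappa\sum_v\pi_{v0}=\kappa(1-\delta(a))$. □

We use two distributions. For $\eta$ uniform on $\Theta$, put $\varepsilon(N):=N^{-1/L}$. For $\eta$ uniform on the $\nu^L$ scenarios formed by $\nu\geqslant2$ equally spaced values from $-1$ to $1$ on each axis, put

$$
\varepsilon(N):=\frac{\nu N^{-1/L}-1}{\nu-1}.
$$

**Theorem 3.2.** *Let $\eta$ have either distribution, and let $\mathscr S$ be any rectangular partition with at most $N$ cells.*

(a) *In $P(V)$, if $\kappa<L$, then $1-\phi_L^{\mathscr S}\geqslant\dfrac{L\varepsilon(N)-\kappa}{L-\kappa}$.*

(b) *In $P^\infty(V)$, if $L\varepsilon(N)>\kappa$, then $\phi_L^{\mathscr S}=-\infty$. For the continuous distribution this condition reads $N<(L/\kappa)^L$.*

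**Proof.** Let $\Delta_r\subseteq\operatorname{cl}\Theta_r$ be the smallest closed rectangle carrying the conditional distribution of $\eta$, with center $a^r$ and half-sides $s_l^r$. In both cases $a^r=E_r\eta$.

In the continuous case $p_r=\prod_ls_l^r$, so $\sum_ls_l^r\geqslant Lp_r^{1/L}$ by the arithmetic-geometric mean inequality. In the discrete case, suppose the cell contains $\nu_l$ values of the $l$-th coordinate. Then $p_r=\prod_l(\nu_l/\nu)$ and $s_l^r=(\nu_l-1)/(\nu-1)$, so $\sum_ls_l^r\geqslant L(\nu p_r^{1/L}-1)/(\nu-1)$. By convexity, $\sum_rp_r^{1+1/L}\geqslant N^{-1/L}$. In both cases, therefore,

$$
\sum_rp_r\sum_ls_l^r\geqslant L\varepsilon(N). \tag{12}
$$

A feasible rule in (6) has value $1-\delta(a^r)$, so (11) and (12) give (a). In $P^\infty(V)$ a feasible rule has $\delta\equiv0$. If every cell had one, (11) and (12) would give $L\varepsilon(N)\leqslant\kappa$. This proves (b). □

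It remains to find small sets $V$ with small $\kappa$. The third construction below uses an embedding of the type introduced by Kashin [15], for which we include the standard short argument.

**Lemma 3.3.** *Condition (8) can be met with each of the following:*

(a) $|V|=2^L$ *and* $\kappa=1$;

(b) $|V|=2L$ *and* $\kappa=\sqrt{2L}$;

(c) $|V|\leqslant32L\,2^p$ *and* $\kappa\leqslant4\sqrt{L/p}$, *for any integer* $1\leqslant p\leqslant L$.

**Proof.** For (a), take $V=\{-1,1\}^L$.

For (b), let $e^1,\ldots,e^L$ be the discrete cosine basis, which is orthonormal and has entries of modulus at most $\sqrt{2/L}$. For $\eta\in\Theta$ we have $\sum_i|\eta'e^i|\leqslant\sqrt L\,\|\eta\|_2\leqslant L$. Hence $V=\{\pm Le^i\}$ works.

For (c), put $m=\lceil L/p\rceil\leqslant2L/p$ and draw $32m$ independent uniform vectors $e^i\in\{-1,1\}^m$. For $\|y\|_2=1$, Khinchin's inequality with Szarek's constant [23] gives $E|y'e^1|\geqslant1/\sqrt2$. Symmetrization and the contraction principle [18, Section 4.2] give, with independent random signs $\epsilon_i$,

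$$
E\sup_{\|y\|_2=1}\Big(E|y'e^1|-\frac1{32m}\sum_i|y'e^i|\Big)\leqslant2E\Big\|\frac1{32m}\sum_i\epsilon_ie^i\Big\|_2\leqslant\frac1{\sqrt8}.
$$

So we can fix the $e^i$ such that the average of $|y'e^i|$ is at least $\|y\|_2/\sqrt8\geqslant\|y\|_1/\sqrt{8m}$ for all $y\in\mathbb R^m$.

Put $\kappa=\sqrt{8m}$ and consider the points $\kappa(\pm e^i,\ldots,\pm e^i)\in(\mathbb R^m)^p$, for all $i$ and all $2^p$ choices of signs. Their support function at $y=(y^1,\ldots,y^p)$ is $\kappa\max_i\sum_j|(y^j)'e^i|$. Replacing the maximum by the average shows that this is at least $\|y\|_1$, so their convex hull contains $[-1,1]^{mp}$. Keeping the first $L$ coordinates gives $V$. □

Two instances with $V=\{-1,1\}^L$ show the effect in small dimensions. The code in [11] allows 20 splits and stops at a relative gap of 5%.

- For $L=4$, problem $P^\infty(V)$ has 16 rows and 25 columns. With 625 scenarios ($\nu=5$), its linear-size bound is $-\infty$ on every partition with fewer than 40 cells.
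- For $L=8$ and continuous $\eta$, a relative gap below 5% in $P(V)$ means $1-\phi_L^{\mathscr S}<1/21$. This requires more than $6^8=1\,679\,616$ cells.

## 4. The exact number of cells

Theorem 3.2 with $\kappa=1$ cannot be improved. Let $\mathscr G_g$ be the grid with $g$ equal intervals on each axis.

**Theorem 4.1.** *For every problem, distribution and $x$,*

$$
\phi_L^{\mathscr G_L}(x)\geqslant\phi_T(x). \tag{13}
$$

*If in addition $q(\eta)\geqslant0$ on $\Theta$, then for $g=1,\ldots,L$,*

$$
\phi_L^{\mathscr G_g}(x)\geqslant\phi_T(x)-\frac{L-g}{g(L-1)}\max_{\Omega}\phi(x,\cdot,\cdot). \tag{14}
$$

**Proof.** Put $s=1/g$ and $\theta=(L-g)/(g(L-1))\in[0,1]$. Then $\theta+(1-\theta)/L=s$.

The center of a cell has the form $(1-s)b$ with $b\in\Theta$, and the points of the closed cell are $\eta=(1-s)b+st$ with $t\in\Theta$. Let $\eta^{(l)}\in\Theta$ be the point $b$ with its $l$-th coordinate replaced by $t_l$. Comparing coordinates shows that

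$$
\eta=\theta t+\frac{1-\theta}L\sum_l\eta^{(l)}. \tag{15}
$$

Take $\beta$ from Lemma 2.2. The point $\eta^{(l)}$ moves on a segment. Interpolating between elements of $D_\beta$ at its two ends gives $\pi^{(l)}\in D_\beta(\eta^{(l)})$, affine in $t_l$. Define the affine rule

$$
\pi(\eta):=\frac{1-\theta}L\sum_l\pi^{(l)}.
$$

By (15), $W'\pi(\eta)\leqslant q(\eta)-\theta q(t)$. Thus $\pi(\eta)\in D(\eta)$ if $\theta=0$ or if $q\geqslant0$ on $\Theta$. Again by (15), and since $\beta\leqslant\phi$,

$$
\pi(\eta)'d(\xi)\geqslant\beta(\xi,\eta)-\theta\beta(\xi,t)\geqslant\beta(\xi,\eta)-\theta\max_\Omega\phi .
$$

Insert this rule in (6) and sum over the cells. The case $g=L$ has $\theta=0$ and gives (13). □

The grid does not depend on $x$, so the inequalities persist when $c'x$ is added to both sides and the infimum over $X$ is taken.

**Corollary 4.2.** (a) *The least $N$ such that every problem has a rectangular partition with at most $N$ cells and $\phi_L^{\mathscr S}\geqslant\phi_T$ is $N=L^L$. The answer is the same if one asks only for $\phi_L^{\mathscr S}>-\infty$, or considers only problems with finitely many equally likely scenarios.*

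(b) *For $g=1,\ldots,L$,*

$$
\sup\ \inf_{|\mathscr S|\leqslant g^L}\big[\phi_T(x)-\phi_L^{\mathscr S}(x)\big]=\frac{L-g}{g(L-1)},
$$

*where the supremum is over all problems and $x$ with $q\geqslant0$ on $\Theta$ and $\phi(x,\cdot,\cdot)\leqslant1$ on $\Omega$.*

**Proof.** Theorem 4.1 gives the upper estimates. Theorem 3.2 with $V=\{-1,1\}^L$ gives the lower ones. For finitely many scenarios, note that $L\varepsilon(L^L-1)>1$ once $\nu$ is large. □

Applying (13) inside each cell of a grid with $R$ cells shows that the linear-size bound needs at most $RL^L$ cells to match the cellwise tight bound. One might hope that the factor $L^L$ is incurred only at the start of the refinement. It can in fact be incurred in every cell.

**Proposition 4.3.** *For every integer $g\geqslant1$ there is a problem for which the tight bound, applied cellwise on $\mathscr G_g$, equals $E\phi$, whereas $\phi_L^{\mathscr S}=E\phi$ requires at least $g^LL^L$ rectangular cells.*

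**Proof.** Let $K=0$, let $\eta$ be uniform on $\Theta$, and let $V$ be the set of nodes of $\mathscr G_g$. Define the recourse problem through its dual,

$$
\phi(\eta)=\max\Big\{-\sum_v\pi_v\|v\|_2^2:\ \pi\geqslant0,\ \sum_v\pi_v=1,\ \sum_v\pi_vv=\eta\Big\}.
$$

Recourse is complete because the dual region is nonempty and bounded.

By strict convexity of the square, $\pi$ is optimal exactly when, for each $l$, its $l$-th marginal is carried by the two ends of a grid interval containing $\eta_l$. Hence $-\phi$ is the sum of the piecewise linear interpolants of the functions $\eta_l^2$. It is affine on each cell of $\mathscr G_g$, which proves the first claim.

Suppose $\phi_L^{\mathscr S}=E\phi$. On each $\Theta_r$ a maximizing rule in (6) is then dual optimal almost everywhere, and by continuity everywhere. So $\phi$ is affine on $\Theta_r$, and $\Theta_r$ lies in a single closed cell of $\mathscr G_g$. The rule is carried by the vertices of that cell. Rescale the cell to $[-1,1]^L$ and apply Lemma 3.1 with $\kappa=1$ and $\delta=0$. This gives $\sum_lgs_l^r\leqslant1$, whence $p_r\leqslant(gL)^{-L}$. □

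## 5. Dependence on the size of the problem

The example that needs $L^L$ cells has $2^L$ rows. We now determine the worst case for a given size, first for a cell concentric with $\Theta$ and then for a whole partition.

### 5.1. Concentric cells

The next lemma combines known tools. Eigenvalues are bounded by volume ratios on invariant subspaces, as in Carl and Triebel [8]. An intersection of slabs is estimated by its Gaussian measure, as in Gluskin [14]. The resulting expression is the one in Spencer's discrepancy theorem [22]. We use three published facts.

- **Lewis [19].** Every subspace $F$ of $\mathbb R^L$ has an inner product, with norm $|\cdot|$, and unit vectors $u_i\in F$ and weights $c_i>0$ such that $\|y\|_1=\sum_ic_i|\langle u_i,y\rangle|$ and $|y|^2=\sum_ic_i\langle u_i,y\rangle^2$ on $F$. Taking traces gives $\sum_ic_i=\dim F$.
- **The Brascamp–Lieb inequality in Ball's form [1].** For such $u_i,c_i$ and integrable $\psi\geqslant0$, we have $\int_F\prod_i\psi(\langle u_i,y\rangle)^{c_i}\,dy\leqslant(\int_{\mathbb R}\psi)^{\dim F}$.
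- **Šidák [21].** The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**Lemma 5.1.** *Let $n\geqslant L$. Let $A\in\mathbb R^{n\times L}$ have entries in $[-1,1]$, and let $M\in\mathbb R^{L\times L}$ satisfy $\|My\|_1\leqslant\|Ay\|_\infty$ for all $y$. Then*

$$
|\operatorname{tr}M|\leqslant25\sqrt{L\ln(2n/L)}.
$$

**Proof.** Order the eigenvalues $\mu_1,\ldots,\mu_L$ of $M$ by nonincreasing modulus, keeping conjugate pairs together. Fix $i$ with $\mu_i\neq0$. The real Schur form gives a real invariant subspace $F$, of dimension $j\in\{i,i+1\}$, on which all eigenvalues have modulus at least $|\mu_i|$. Give $F$ the inner product of Lewis, and put

$$
U_1=\{y\in F:\|y\|_1\leqslant1\},\qquad U_\infty=\{y\in F:\|Ay\|_\infty\leqslant1\}.
$$

Since $M$ is invertible on $F$ and $MU_\infty\subseteq U_1$,

$$
|\mu_i|^j\leqslant\big|\det(M|_F)\big|\leqslant\frac{\operatorname{vol}U_1}{\operatorname{vol}U_\infty}. \tag{16}
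$$

The Brascamp–Lieb inequality with $\psi(t)=e^{-|t|}$ gives $j!\operatorname{vol}U_1=\int_Fe^{-\|y\|_1}dy\leqslant2^j$. Hence $(\operatorname{vol}U_1)^{1/j}\leqslant2e/j$.

By the Cauchy–Schwarz inequality, $\|y\|_1\leqslant\sqrt j\,|y|$ on $F$. Each row of $A$ therefore defines a functional on $F$ of Euclidean norm at most $\sqrt j$. Put $t=\sqrt{2\ln(2n/j)}$. The set $t\sqrt j\,U_\infty$ is an intersection of $n$ slabs, each of Gaussian measure at least

$$
1-e^{-t^2/2}=1-\frac j{2n}\geqslant2^{-j/n}.
$$

By Šidák's inequality its measure is at least $2^{-j}$. The Gaussian density is at most $(2\pi)^{-j/2}$, so $(\operatorname{vol}U_\infty)^{1/j}\geqslant\sqrt{2\pi}/(2t\sqrt j)$. Now (16) yields

$$
|\mu_i|\leqslant\frac{4e}{\sqrt\pi}\sqrt{\frac{\ln(2n/j)}j}\leqslant6.2\sqrt{\frac{\ln(2n/i)}i}.
$$

Finally, by monotonicity and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\sum_{i=1}^L\sqrt{\frac{\ln(2n/i)}i}&\leqslant\Big(\int_0^Lu^{-1/2}du\Big)^{1/2}\Big(\int_0^Lu^{-1/2}\ln\frac{2n}u\,du\Big)^{1/2}\\
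&=2\sqrt{L\,(\ln(2n/L)+2)}\ \leqslant\ 4\sqrt{L\ln(2n/L)},
\end{aligned}
$$

where the last step uses $2\leqslant3\ln2$. □

**Theorem 5.2.** *A system (7) with at most $n$ rows, where $n\geqslant L$, has an affine solution on $[-\sigma,\sigma]^L$ for*

$$
\sigma=\frac1{25\sqrt{L\ln(2n/L)}}.
$$

**Proof.** Adding zero rows, assume that there are exactly $n$. We need $\pi^0,\ldots,\pi^L$ such that

$$
G\Big(\pi^0+\sum_lt_l\pi^l\Big)\leqslant f_0+\sigma\sum_lt_lf_l\qquad\forall t\in\{-1,1\}^L.
$$

Suppose there are none. Farkas' lemma gives multipliers $w^t\geqslant0$ such that the vectors $z^0=\sum_tw^t$ and $z^l=\sum_tt_lw^t$ satisfy

$$
G'z^0=0,\qquad G'z^l=0,\qquad|z^l|\leqslant z^0,\qquad f_0'z^0+\sigma\sum_lf_l'z^l<0. \tag{17}
$$

Since (7) is solvable at every vertex of $\Theta$,

$$
z\geqslant0,\ G'z=0\quad\Longrightarrow\quad\sum_l|f_l'z|\leqslant f_0'z. \tag{18}
$$

In particular $\gamma:=f_0'z^0\geqslant0$.

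Define $A_{il}=z_i^l/z_i^0$, with $0/0=0$, and $M_{jl}=f_j'z^l$. The entries of $A$ lie in $[-1,1]$. If $\|Ay\|_\infty\leqslant1$, then (18) applies to both vectors $z^0\pm\sum_ly_lz^l$. Adding the two conclusions and using the triangle inequality gives $\|My\|_1\leqslant\gamma$.

By homogeneity, $\|My\|_1\leqslant\gamma\|Ay\|_\infty$ for all $y$. If $\gamma=0$, then $M=0$; otherwise Lemma 5.1 applies to $M/\gamma$. In either case $\sigma|\operatorname{tr}M|\leqslant\gamma$. This contradicts the last inequality of (17), which says that $\gamma+\sigma\operatorname{tr}M<0$. □

### 5.2. Graded partitions

Theorem 5.2 applies to a cell only if a large concentric copy of it fits in $\Theta$. This fails near the boundary. We treat such cells by varying a few coordinates at a time and averaging the resulting solutions. For use in Section 6, the construction is given for any degree $k$.

A *slice* of a system is obtained by fixing some coordinates of $\eta$, possibly none, at values in $[-1,1]$. It is a system in the remaining $m$ coordinates with the same number of rows. If $m\leqslant k$, multilinear interpolation of solutions at the vertices gives a solution of degree $k$ on all of $[-1,1]^m$.

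**Lemma 5.3.** *Let $\Delta$ have center $a$ and half-sides $s_l$. Split the coordinates into groups $I_i$, and let $\alpha_i\in(0,1)$ and $\sigma_i\in(0,1]$ satisfy $\sum_i\alpha_i\leqslant1$ and*

$$
s_l\leqslant\alpha_i\sigma_i,\qquad|a_l|\leqslant1-\alpha_i\qquad\forall l\in I_i .
$$

*Suppose that, for each $i$, every slice with free coordinates $I_i$ has a solution of degree $k$ on $[-\sigma_i,\sigma_i]^{I_i}$. Then the system has a solution of degree $k$ on $\Delta$.*

**Proof.** Define $b\in\Theta$ by $b_l=a_l/(1-\alpha_i)$ for $l\in I_i$. For $\eta\in\Delta$, let $\eta^{(i)}$ be the point $b$ with each coordinate $l\in I_i$ replaced by $(\eta_l-a_l)/\alpha_i\in[-\sigma_i,\sigma_i]$. Then

$$
\eta=\Big(1-\sum_i\alpha_i\Big)b+\sum_i\alpha_i\eta^{(i)}.
$$

Take the same convex combination of a fixed solution at $b$ and the slice solutions at the points $\eta^{(i)}$. □

**Proposition 5.4.** *Let $1\leqslant k\leqslant L$ and $\Lambda\geqslant(L/k)^{1/4}$. There is a grid with at most $175\Lambda$ intervals per axis, depending only on $L$, $k$ and $\Lambda$, with the following property. Suppose that, for $m=1,\ldots,L$, every $m$-dimensional slice of a system has a solution of degree $k$ on the centered cube of half-side*

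$$
\min\{1,\ \Lambda^{-1}(L/m)^{1/4}\}. \tag{19}
$$

*Then the system has a solution of degree $k$ on each closed cell of the grid.*

**Proof.** Put $J=\lceil\log_2(L/k)\rceil$, so that $2^{J-1}<L/k\leqslant2^J$. For $j=0,\ldots,J$ put

$$
\alpha_j=\frac{2^{-9j/8}}{20},\qquad\sigma_j=\frac{2^{(j-1)/4}}\Lambda\leqslant1,\qquad\nu_j=\Big\lceil\frac{5\cdot2^{j/8}}{\sigma_j}\Big\rceil .
$$

On each axis, *layer $j$* consists of the two intervals on which $2^{-j-1}\leqslant1-|\eta_l|\leqslant2^{-j}$, one on each side of $0$. Divide each of them into $\nu_j$ equal parts. These parts have half-length at most $\alpha_j\sigma_j$. Leave undivided the two end intervals, on which $1-|\eta_l|\leqslant2^{-J-1}$.

We have $\nu_j\leqslant6\cdot2^{1/4}\Lambda\,2^{-j/8}$ and $\sum_{j\geqslant0}2^{-j/8}<12.05$. The number of intervals per axis is therefore at most $2+172\Lambda\leqslant175\Lambda$.

Now fix a cell. Split the coordinates whose interval lies in layer $j$ into at most $2^j$ groups of size at most $\lceil L/2^j\rceil\leqslant2L/2^j$. Give these groups the parameters $\alpha_j$ and $\sigma_j$. Their slices have the required solutions by (19), and their centers satisfy $1-|a_l|\geqslant2^{-j-1}\geqslant\alpha_j$.

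Split the coordinates in end intervals into at most $2^J$ groups of size at most $k$. Give these groups $\alpha=2^{-J-2}$ and $\sigma=1$. For them $s_l=\alpha$ and $|a_l|=1-\alpha$, and multilinear interpolation supplies the slice solutions.

The weights of all groups sum to at most $12.05/20+1/4<1$, so Lemma 5.3 applies. □

Recall the quantity $\tau=\tau(L,n)$ from (3).

**Theorem 5.5.** (a) *For $n\geqslant L$ there is a grid $\mathscr G$ with at most $(6200\,\tau)^L$ cells, depending only on $L$ and $n$, such that $\phi_L^{\mathscr G}(x)\geqslant\phi_T(x)$ for every problem of size at most $n$, every distribution and every $x$.*

(b) *For $n\geqslant4L+2$ there is a problem of size at most $n$, with $\phi\equiv1$, such that $\phi_L^{\mathscr S}=-\infty$ for every rectangular partition with fewer than $(\tau/12)^L$ cells.*

**Proof.** (a) If $\tau=L$, use Theorem 4.1. Otherwise take $k=1$ and $\Lambda=25\sqrt{2L\ln(2n/L)}$. For $1\leqslant m\leqslant L$,

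$$
\ln(2n/m)\leqslant\big(1+\log_2(L/m)\big)\ln(2n/L)\leqslant2\sqrt{L/m}\,\ln(2n/L).
$$

Hence $25\sqrt{m\ln(2n/m)}\leqslant\Lambda(m/L)^{1/4}$. Theorem 5.2, whose proof holds in every dimension $m\geqslant1$, shows that the system of Lemma 2.2 meets the hypothesis of Proposition 5.4. Since $175\Lambda\leqslant6200\,\tau$, Corollary 2.3 gives the claim.

(b) Take $P^\infty(V)$ with $\eta$ uniform on $\Theta$. By Theorem 3.2(b), it suffices to find $V$ with $2L+|V|+2\leqslant n$ and $L/\kappa\geqslant\tau/12$.

If $n<128L$, use Lemma 3.3(b). The size is $4L+2$, and $L/\kappa=\sqrt{L/2}\geqslant\sqrt{L\ln256}/12\geqslant\tau/12$.

If $n\geqslant128L$, use Lemma 3.3(c) with $p=\min\{L,\lfloor\log_2(n/(64L))\rfloor\}$. Then $|V|\leqslant n/2$, so the size is at most $n$. Moreover,

$$
\Big\lfloor\log_2\frac n{64L}\Big\rfloor\geqslant\max\Big\{1,\ \log_2\frac{2n}L-8\Big\}\geqslant\frac19\ln\frac{2n}L .
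$$

Hence $L/\kappa\geqslant\sqrt{Lp}/4\geqslant\tau/12$. □

The same examples settle the order of the best constant in Theorem 5.2. By Lemma 3.1, their dual constraints have no affine solution on a cube of half-side greater than $12/\tau$. On the other hand, half-side $1/L$ is always attainable, by Lemma 5.3 with singleton groups. Thus, for $n\geqslant4L+2$, the largest half-side that works for all systems with $n$ rows lies between $1/(25\tau)$ and $12/\tau$.

A bound on the cost can be included as one row of (7). The statement therefore also applies to robust linear programs with fixed recourse, without sign conditions. Shrinking a box uncertainty set about its center by a factor of order $\tau$ always lets an affine policy meet the cost of the fully adjustable policy on the original box, and this order cannot be reduced.

## 6. Cross moments of higher degree

A natural way to strengthen (6) is to admit polynomial rules $\pi(\eta)$ of total degree at most $k$; compare Bampou and Kuhn [2]. Denote the resulting lower bound by $\phi_{L,k}^{\mathscr S}(x)$. It uses the conditional expectations of the monomials in $\eta$ of degree at most $k$, and of their products with single coordinates of $\xi$. Feasibility on each cell is imposed exactly, so part (b) below also holds for any tractable restriction of these rules.

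**Theorem 6.1.** *Let $2\leqslant k\leqslant L$.*

(a) *There is a grid $\mathscr G$ with at most $(700\sqrt{L/k})^L$ cells such that $\phi_{L,k}^{\mathscr G}(x)\geqslant\phi_T(x)$ for every problem, distribution and $x$.*

(b) *In $P^\infty(\{-1,1\}^L)$ with $\eta$ uniform on $\Theta$, we have $\phi_{L,k}^{\mathscr S}=-\infty$ for every rectangular partition with fewer than $(\frac12\sqrt{L/k})^L$ cells.*

**Proof.** (a) The proof of Corollary 2.3 applies unchanged to degree $k$. We use Proposition 5.4 with $\Lambda=4\sqrt{L/k}$. Slices of dimension $m\leqslant k$ are handled by multilinear interpolation. For $m>k$, the half-side (19) is at most $\frac14\sqrt{k/m}$, so it suffices to find a solution of degree $k$ on a centered cube at least this large. We use the square of a symmetric polynomial of low degree, a device taken from van Dam [24].

Let $t$ be uniform on $\{-1,1\}^m$. The functions $\psi_i(t)=\binom mi^{-1/2}\sum_{|I|=i}\prod_{l\in I}t_l$ are orthonormal. Moreover, $E[\psi_i\psi_j\sum_lt_l]$ vanishes unless $|i-j|=1$, and equals $\sqrt{i(m-i+1)}$ for $j=i-1$.

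Put $p=\lfloor k/2\rfloor$, so that $k/3\leqslant p<m/2$. Let $\chi$ be the multilinear polynomial that agrees with $(\psi_0+\cdots+\psi_p)^2/(p+1)$ on $\{-1,1\}^m$. It has degree at most $k$, is nonnegative on $[-1,1]^m$, and has constant term $1$. By symmetry, all its linear coefficients equal

$$
\sigma=\frac2{m(p+1)}\sum_{i=1}^p\sqrt{i(m-i+1)}\geqslant\frac1{mp}\sqrt{\frac m2}\cdot\frac23p^{3/2}\geqslant\frac14\sqrt{\frac km}.
$$

For $v\in\{-1,1\}^m$ and $t\in[-1,1]^m$, put $\lambda_v(t)=2^{-m}\chi(v_1t_1,\ldots,v_mt_m)$. Then

$$
\lambda_v(t)\geqslant0,\qquad\sum_v\lambda_v(t)=1,\qquad\sum_v\lambda_v(t)v=\sigma t.
$$

If $\pi^v$ solves the slice at $v$, then $\sum_v\lambda_v(t)\pi^v$ solves it at $\sigma t$, as required.

(b) Suppose that a rule of degree $k$ is feasible on a cell with center $a$ and half-sides $s_l$. Substitute $\eta_l=a_l+s_lt_l$, with $t$ uniform on $\{-1,1\}^L$. The constraints read $\pi_v\geqslant0$, $\sum_v\pi_v=1$ and $\sum_v\pi_vv_l=a_l+s_lt_l$. Multiply the last equation by $t_l$, take expectations and sum over $l$:

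$$
\sum_ls_l=\sum_vE[\pi_v\,v't]. \tag{20}
$$

A polynomial $\chi$ of degree at most $k$ on $\{-1,1\}^L$ satisfies $(E\chi^2)^{1/2}\leqslant e^kE|\chi|$; see O'Donnell [20, Theorem 9.22]. If $\chi\geqslant0$ and $E\chi=1$, the inequalities of Jensen and Cauchy–Schwarz give, for $\alpha>0$,

$$
\exp\big(\alpha E[\chi\,v't]\big)\leqslant E\big[\chi e^{\alpha v't}\big]\leqslant e^k\big(Ee^{2\alpha v't}\big)^{1/2}\leqslant e^{k+\alpha^2L}.
$$

Taking $\alpha=\sqrt{k/L}$ yields $E[\chi\,v't]\leqslant2\sqrt{kL}$. By homogeneity, $E[\pi_v\,v't]\leqslant2\sqrt{kL}\,E\pi_v$ for every $v$.

Now (20) gives $\sum_ls_l\leqslant2\sqrt{kL}$. The probability of the cell is therefore $\prod_ls_l\leqslant(2\sqrt{k/L})^L$. A finite bound requires this for every cell, which proves (b). □

## 7. Concluding remarks

The linear-size bound of [11] reduces the number of blocks per cell from $2^L$ to $L+1$. In the worst case it then needs $L^L$ rectangular cells to regain the tight bound, and $(L/2)^{L/2}$ cells can be needed when the problem has size $4L+2$. No rule for choosing cells, axes or splitting points can improve these counts, and the first persists for finitely many scenarios with cell redefinition. For problems of unrestricted size, quadratic rules lower the $L$-th root of the count from $L$ to order $\sqrt L$. Rules of degree $k$ gain only a further factor of order $\sqrt k$.

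These are limits of the bounding method. The examples of Section 3 are trivial as optimization problems, so they do not conflict with the favorable computations reported in [11]. They do show that the gap can come entirely from the absence of a good affine dual solution, with no nonlinearity in $\phi$ for a partitioning strategy to detect.

There is a simple safeguard. By Lemmas 3.1 and 5.3, the linear-size bound on a nondegenerate cell is finite for all problems if and only if the side lengths of $\Theta_r$, relative to those of $\Theta$, sum to at most one. The constants in Theorems 5.5 and 6.1 have not been optimized, and the joint dependence of the count on size and degree is not determined here.
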